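# Multi-Player Bandits: The Case of Blind Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial multi-player bandits in which only one of the $K$ players, the coordinator, ever observes a loss. The others sense only collisions, and they keep the same arm for long blocks of time. This is the design behind the $\tilde O(T^{2/3})$ algorithm of Alatur, Levy and Krause (2019). The later $\sqrt T$ algorithms abandon it and let the slow players report their losses.

We show that such reports are unnecessary for $\sqrt T$ regret, and we determine the optimal regret without them. With $N$ arms and $m=\min\{K,N-K\}$, it is $\Theta(m\sqrt{NT})$ once $T$ exceeds a polynomial in $N$. In this range our algorithm also improves on the best known bound for teams in which every player observes losses. For fixed $K$ and $N$, followers who move at most $M$ times allow regret $\Theta(\sqrt T+T/M)$ and no better.

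## 1 Introduction

In the multi-player Multi-Armed Bandit (MAB) problem, $K$ cooperating players repeatedly choose among $N$ arms. They cannot talk to each other, and players who choose the same arm suffer the maximal loss. The motivating example is a group of radios sharing channels whose quality changes over time.

Alatur, Levy and Krause (2019) gave a simple algorithm for adversarial losses, called Coordinate & Play (C&P). One player, the *coordinator*, does all the learning. At the start of each block of rounds she uses collisions to place the other players, the *followers*, on arms. The followers stay there and never look at their losses, so they need not even be able to measure a channel. The regret is $\tilde O(K^{4/3}N^{2/3}T^{2/3})$.

We ask *how well a team can do with such blind followers*. There is good reason to expect $T^{2/3}$. Moving a follower costs a collision, which resembles a switching cost. Moreover, an arm that a follower occupies is invisible to the whole team, since the coordinator collides if she tries it. Thus $K-1$ of the $K$ losses suffered in a round are neither observed nor quickly avoidable.

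Nevertheless, the answer is of order $\sqrt T$. Let $m=\min\{K,N-K\}$. We give an efficient algorithm with expected regret
$$O\big(m\sqrt{NT}+m^3N\log^2T+mN^2\log T\big).$$
We also prove a lower bound of $m\sqrt{NT}/400$, which holds even if the followers communicate and move for free. Regret of order $\sqrt T$ remains possible if the followers run the C&P follower algorithm unchanged, or if they merely step to the next arm whenever they collide. Finally, for fixed $K$ and $N$ we find the trade-off between regret and follower moves, up to constant factors.

Our main technique is to let the coordinator bet on trends within each block. Freezing the followers for $\tau$ rounds hurts when differences between arms persist through the block, and this is exactly when the bet pays. With suitable stakes the two effects cancel, so blocking *adds* a term of order $\tau$ to the regret instead of multiplying it by $\sqrt\tau$. The difficulty is that a single player must carry the bet for the whole team, using only the unoccupied arms. We construct a random placement of the followers that leaves her enough room to do so.

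**Related Work.** We state all bounds in our notation. Bubeck, Li, Peres and Sellke (2020) obtained regret $\tilde O(N^2\sqrt T)$ for two players. They also showed that, without shared randomness, adaptive adversaries force linear regret. Gan (2026a) obtained $O(K^{3/2}\sqrt{NT}\log^2(KNT))$ for any $K$, even without collision information. To our knowledge this was also the best bound with collision information. Both works pair a fast player with slow ones, and in both the slow players observe their arms and report back. Our algorithm needs collision information but no reports, and for large $T$ it saves a factor of order at least $\sqrt K\log^2T$.

For a central learner who plays $K$ arms and sees a uniformly random one of them, Alatur et al. (2019) proved the bound $2K\sqrt{TN\log N}$. Cesa-Bianchi and Papini (2026) proved a lower bound $\Omega(K\sqrt{NT})$ in that model for $N\ge2K$. Our Theorem 5.1 is a variant of the latter that covers an adaptively chosen observation and all $K<N$.

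A single bandit player who pays for switches has regret $\tilde\Theta(T^{2/3})$ (Dekel, Ding, Koren and Peres, 2014). Enough extra observations restore the rate $\sqrt T$ (Shi, Lin and Jiao, 2022; Cheng, Zhou and Ji, 2023). Acting inside a block to offset the cost of blocking has precedents in this line of work. Gan (2026b) uses detours to cancel the temporal correlation terms that blocking creates, and Cesa-Bianchi et al. (2026) design block procedures against the same second-moment term for feedback graphs. Betting on trends also appears in Kapralov and Panigrahy (2011). Our contribution is to achieve the cancellation, at the optimal rate, when $K-1$ of the $K$ plays are both frozen and unobservable.

## 2 Background and Setting

### 2.1 Background

We write $e_i$ for the $i$-th unit vector and $\mathbf 1_S$ for the indicator vector of $S\subseteq[N]$. Let
$$\mathcal P=\Big\{x\in[0,1]^N:\sum_ix_i=K\Big\},\qquad v_i=x_i(1-x_i).$$
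For $x,x'\in\mathcal P$, the positive and negative parts of $x-x'$ have the same total mass. This mass is at most $\sum_ix_i=K$ and at most $\sum_i(1-x'_i)=N-K$. Hence
$$\|x-x'\|_1\le2m,\qquad \langle x-x',l\rangle\le m\quad\text{for all } l\in[0,1]^N.\tag{1}$$

**Systematic sampling** (Madow, 1949). Given $x\in\mathcal P$, order the arms so that $x_1\ge\dots\ge x_N$. Tile $[0,N-K)$ with consecutive half-open intervals of lengths $1-x_i$. Draw $U$ uniformly from $[0,1)$ and discard the arms whose intervals contain $U,U+1,\dots,U+N-K-1$. The remaining set $S$ has $K$ arms, and $\Pr[i\in S]=x_i$.

For any $1\ge g_1\ge\dots\ge g_N\ge0$ we always have
$$\sum_{i\notin S}g_i\le1+\sum_i(1-x_i)g_i.\tag{2}$$
Indeed, viewing $g$ as a step function on the tiling gives $g(U+j)\le\int_{j-1}^jg$ for $j\ge1$.

**Mirror descent.** We use $\Psi(x)=-4\sum_i\sqrt{x_i(1-x_i)}$, a two-sided version of the square-root regularizer of Audibert, Bubeck and Lugosi (2014). Let $B$ be its Bregman divergence. Let $\mathcal X\subset(0,1)^N$ be compact and convex, let $x\in\mathcal X$, and put
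$$x^+=\arg\min_{w\in\mathcal X}\ \eta\langle w,Z\rangle+B(w,x).\tag{3}$$
If $\eta|Z_i|\sqrt{v_i}\le2/5$ for all $i$, then for every $u\in\mathcal X$,
$$\langle x-u,Z\rangle\le\frac{B(u,x)-B(u,x^+)}\eta+\eta\sum_iv_i^{3/2}Z_i^2.\tag{4}$$
Appendix A.1 contains the short derivation.

### 2.2 K-Player MAB Setting with Blind Followers

The players know $K$, $N$ and $T$, where $2\le K<N<T$. An oblivious adversary fixes losses $l^1,\dots,l^T\in[0,1]^N$. In round $t$:

1. All players simultaneously choose an arm or stay quiet.
2. A player who is alone on arm $i$ loses $l_i^t$. A player who collides or stays quiet loses $1$.
3. Every player learns whether she collided. Player 1, the coordinator, also sees her own loss. Players $2,\dots,K$, the followers, see nothing else.

The regret $R_T$ is the total loss of the players minus $\min_{|S|=K}\sum_t\langle\mathbf 1_S,l^t\rangle$. There is no shared randomness. A *move* is a change of action by a follower between consecutive rounds. Constants in $O(\cdot)$ are universal unless stated otherwise, and we have not optimized them.

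**Ranks.** We assume that each player knows her rank. If the players are identical devices, the ranking procedure of Alatur et al. (2019) supplies the ranks at an additive cost of $O(K^2\log T)$.

## 3 Idealized Setting with Free Reassignment

We first suppose that the coordinator can place the followers for free at the start of every block. They then stay fixed until the block ends.

For each block the coordinator draws a *plan* $(F,h,W,r)$, which consists of:

- a set $F$ of $K-1$ arms for the followers;
- a *home* arm $h\notin F$;
- a *watch list* $W\subseteq[N]\setminus F$;
- a *reference* arm $r\notin W$, with $r\notin F$ whenever $W\ne\emptyset$.

The home arm may equal $r$ or belong to $W$. Each arm has a *budget* $s_i>0$, and we require $\sigma:=\sum_{i\in W}s_i\le1/4$.

By default, for each $i\in W$ the coordinator spends probability $s_i$ on $i$ and probability $s_i$ on $r$. With the remaining probability she *rests* on $h$. The team's default occupancy vector is therefore
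$$y=\mathbf 1_F+(1-2\sigma)e_h+\sum_{i\in W}s_i(e_i+e_r).$$

The next lemma says that any target marginals can be met exactly, while every arm is watched often enough and with a large enough budget. Its proof is in Appendix A.2.

**Lemma 3.1.** *For every $x\in\mathcal P\cap(0,1)^N$ there are positive numbers $s_i,\rho_i$, a distribution $\nu$ on $[N]$, and a random plan such that:*

*(a) $\mathbb E[y]=x$.*

*(b) $\Pr[i\in W,\ r=j]=\rho_i\nu_j$ for all $i\ne j$. In particular, $\Pr[i\in W]\le\rho_i$.*

*(c) For every arm $i$,*
$$\frac{v_i}{120m}\le\rho_is_i\le\frac{v_i}{30},\qquad \rho_i^2s_i\ge\frac{v_i^{3/2}}{600\sqrt{mN}}.$$

During a block the coordinator keeps an estimate $Z_i$ of how much worse $i$ has been than $r$. She shifts probability between these two arms in proportion to $Z_i$. For blocks of length at most $\tau$, the parameters are
$$\eta=\min\Big\{\frac1{\sqrt{mT}},\frac1{19200\,\tau\sqrt{mN}}\Big\},\qquad\delta=\frac{480^4m^3\log^2T}T,\qquad\mathcal X=\mathcal P\cap[2\delta,1-2\delta]^N.$$

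We assume that $2\delta N\le m$. Otherwise player $k$ simply stays on arm $k$. By (1), this has regret at most $mT<2\delta NT=O(m^3N\log^2T)$, which satisfies all the upper bounds below.

> **Algorithm 1: Blocked mirror descent with bets**
>
> Start with $x=(K/N,\dots,K/N)$. For each block:
>
> 1. Draw a plan for $x$ by Lemma 3.1. Place the followers on $F$ and set $Z=0$.
> 2. In each round $t$ of the block:
>    - For $i\in W$ let $\omega_i=2\eta v_i^{3/2}Z_i/(\rho_is_i)$. Call $i$ *active* if $|\omega_i|\le1/2$. Set $\theta_i=\omega_i$ if $i$ is active, and $\theta_i=0$ otherwise.
>    - Set $z^t=0$ and take exactly one of the following $2|W|+1$ options.
>      - For $i\in W$, with probability $s_i(1-\theta_i)$: play $i$. If $i$ is active, set $z_i^t=\dfrac{l_i^t}{\rho_is_i(1-\theta_i)}$.
>      - For $i\in W$, with probability $s_i(1+\theta_i)$: play $r$. If $i$ is active, set $z_i^t=-\dfrac{l_r^t}{\rho_is_i(1+\theta_i)}$.
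>      - With probability $1-2\sigma\ge1/2$: rest on $h$.
>    - Add $z^t$ to $Z$.
> 3. Replace $x$ by the point $x^+$ of (3).

**Lemma 3.2.** *Run Algorithm 1 on at most $T$ rounds, divided in advance into blocks of length at most $\tau$. Its expected regret on these rounds, against any fixed set of $K$ arms, is*
$$O\big(m\sqrt{NT}+mN\tau+m^3N\log^2T\big).$$

*Proof Sketch.* By (4), playing the default vector $y$ costs $\eta\sum_iv_i^{3/2}Z_i^2$ per block, besides a telescoping term. This cost can be quadratic in $\tau$, which is the source of the $T^{2/3}$ rate.

Let $Z^t$ be the value of $Z$ before round $t$. In expectation, the shifts $\theta_i$ reduce the loss in the block by
$$2\eta\sum_iv_i^{3/2}\sum_tZ_i^tz_i^t=\eta\sum_iv_i^{3/2}\Big(Z_i^2-\sum_t(z_i^t)^2\Big).$$
The terms $Z_i^2$ cancel. What remains is a sum of one-round second moments, as if there were no blocks. Lemma 3.1(c) bounds these moments and shows that watched arms rarely become inactive. ∎

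The full proof is in Appendix A.3.

## 4 Blind Followers without Communication

The coordinator must now place the followers through collisions. The Coordinate phase of C&P costs up to $K^2N$ per block, whereas the optimal rate allows only $O(m)$. Two ideas close this gap.

**Notice by timing.** The time of a single collision can name an arm. The coordinator causes such collisions only in rounds where she would have rested, so they do not disturb her estimates.

**Alternating copies.** Notices for the next block are delivered during the current one, so the next plan must be known a block ahead. The coordinator therefore runs two independent copies of Algorithm 1. One plays blocks $2,4,\dots$ and the other plays blocks $3,5,\dots$. In block 1 the followers occupy $F_1=\{2,\dots,K\}$ and she rests on arm 1. All blocks except possibly the last have length $\tau$.

> **Algorithm 2: Coordinator, in block $b$**
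>
> 1. If there is a block $b+1$, draw its plan from the copy that will play it. Match the followers on $F_b\setminus F_{b+1}$ to the *targets* in $F_{b+1}\setminus F_b$.
> 2. Play block $b$ as prescribed, with one exception. Suppose that round $t$ calls for a rest, and that $1+(t\bmod N)$ is the target of a follower who has not been notified. Then notify that follower by playing her current arm.
> 3. If a notice is undelivered when the block ends, give up and stay on an unoccupied arm for the rest of the game.

> **Algorithm 3: Follower $k$**
>
> Start on arm $k$. After a collision in round $t$, switch to arm $1+(t\bmod N)$ when the next block begins. Otherwise never move.

**Theorem 4.1.** *Let $\tau\ge N\lceil2\log_2T\rceil$. Under Algorithms 2 and 3, the number of collisions and the number of moves are each at most $(m+1)T/\tau$, and*
$$\mathbb E[R_T]=O\Big(m\sqrt{NT}+mN\tau+\frac{mT}\tau+m^3N\log^2T\Big).$$
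*In particular, $\tau=\lceil\sqrt{T/N}\rceil+N\lceil2\log_2T\rceil$ gives*
$$\mathbb E[R_T]=O\big(m\sqrt{NT}+m^3N\log^2T+mN^2\log T\big).$$

The first term of the last bound dominates when $T\ge m^4N\log^4T$ and $T\ge N^3\log^2T$.

*Proof.* Targets are distinct and lie outside $F_b$, so followers never collide with each other. Each block needs
$$|F_{b+1}\setminus F_b|\le\min\{K-1,N-K+1\}\le m+1$$
notices, and at most $T/\tau$ blocks have a successor. This bounds the collisions and the moves.

Compare the game with the *ideal run*, which uses the same random choices but places the followers for free. In the ideal run, block 1 costs at most $m\tau$ by (1), and Lemma 3.2 applies to each copy. Its expected regret is therefore $O(m\sqrt{NT}+mN\tau+m^3N\log^2T)$.

**Case 1: All notices are delivered.** The two runs have the same plans and estimates, and they differ only in the rounds of the notices. Each notice adds at most $2$ to the loss, for a total of at most $2(m+1)T/\tau$.

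**Case 2: Some notice is not delivered.** Each notice has at least $\lfloor\tau/N\rfloor\ge2\log_2T$ suitable rounds. In each of them the coordinator draws a rest with conditional probability at least $1/2$. A given notice thus fails with probability at most $T^{-2}$. There are at most $T$ notices, so this case has probability at most $1/T$. The losses of the two runs differ by at most $KT$, so this case adds at most $K$ to the expected regret.

Adding these contributions proves the theorem. ∎

The rate $\sqrt T$ does not depend on this particular follower rule.

**Corollary 4.2.** *Suppose that all followers use the same one of these rules:*

*(i) the C&P follower algorithm of Alatur et al. (2019), with a suitable block size;*

*(ii) follower $k$ starts on arm $k$, advances cyclically by one arm after each collision, and otherwise stays.*

*Then the coordinator can guarantee $\mathbb E[R_T]=O(KN\sqrt{mT}+K^3N\log^2T)$.*

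*Proof.* We precede each block of Algorithm 1 by a placement phase of a fixed length of at most $2KN$ rounds.

For (i) this is the Coordinate phase of C&P. Each follower in turn scans the arms for $N$ rounds while the others stay quiet, and the coordinator waits on the arm intended for her.

For (ii), represent the followers' positions by integers $p_1<\dots<p_{K-1}$ in $[N]$. Represent the desired arms, modulo $N$, by $q_1<\dots<q_{K-1}$ in $\{N+1,\dots,2N\}$. Keep the convention $p_K=p_1+N$ and $q_K=q_1+N$. The coordinator repeatedly collides with a follower $k$ who has $p_k<q_k$ and whose next arm is empty. This increases $p_k$ by one.

Such a follower exists until all have arrived. If $p_k<q_k$ and $k$ is blocked, then $p_{k+1}=p_k+1<q_{k+1}$, so the cyclically next follower has not arrived either. Since $K-1<N$, the followers cannot all be blocked. Fewer than $2KN$ collisions therefore suffice, after which the coordinator waits on $h$.

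In both cases there are at most $T/\tau+1$ placement phases, each costing at most $2K^2N$. Apply Lemma 3.2 to the remaining rounds with $\tau=\lceil K\sqrt{T/m}\rceil$. ∎

### 4.1 Efficient Implementation

A round takes $O(N)$ arithmetic operations. Systematic sampling has at most $N$ possible outcomes, so the expectations needed in Appendix A.2 can be computed by enumeration in time polynomial in $N$.

The update (3) sets $x_i^+$ to $\frac12+\frac{g_i}{2\sqrt{g_i^2+16}}$, clipped to $[2\delta,1-2\delta]$, where $g_i=\partial_i\Psi(x)-\eta Z_i+\lambda$. The scalar $\lambda$ solves the monotone equation $\sum_ix_i^+=K$.

## 5 Lower Bounds

Both bounds in this section hold even with free communication and shared randomness. They use only that the followers are blind.

**Theorem 5.1.** *For every strategy there is a loss sequence with $\mathbb E[R_T]\ge m\sqrt{NT}/400$.*

The proof, in Appendix A.4, is a change-of-measure argument over $m$ groups of arms that compete for one observation per round.

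**Theorem 5.2.** *Let $M\ge1$, and suppose that a strategy makes at most $M$ moves in expectation on every loss sequence. Put $n=\lceil2M/(K-1)\rceil$. Then some loss sequence has $\mathbb E[R_T]\ge\lfloor T/n\rfloor/8$.*

*Proof.* Let $L=\lfloor T/n\rfloor$, which we may assume is positive. In sequence $0$, arms $1,\dots,K+1$ always have loss $0$ and all other arms have loss $1$.

Among $n$ disjoint intervals of length $L$, some interval $J$ contains at most $(K-1)/2$ moves in expectation on sequence $0$. So in expectation at least $(K-1)/2$ followers keep one action throughout $J$.

For $i\in[K+1]$, obtain sequence $i$ from sequence $0$ by raising the loss of arm $i$ to $1$ during $J$. On all $K+2$ sequences the best $K$ arms have loss $0$, so the regret equals the team's loss. Run the strategy on all of them with the same randomness.

Consider a follower who keeps one action throughout $J$ on sequence $0$.

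- If she is quiet or on an arm outside $[K+1]$, she loses at least $L$ on sequence $0$.
- If she is on an arm $i\in[K+1]$, nobody observes arm $i$ during $J$. By induction on the rounds, the runs on sequences $0$ and $i$ coincide. She therefore loses at least $L$ on sequence $i$.

The $K+2$ expected regrets thus sum to at least $L(K-1)/2$. One of them is at least $L(K-1)/(2(K+2))\ge L/8$. ∎

Now fix $K$ and $N$, and apply Theorem 4.1 with $\tau=\lceil(m+1)T/M\rceil+\lceil\sqrt T\rceil+N\lceil2\log_2T\rceil$. Together with the two lower bounds, this shows that the optimal regret with at most $M\ge1$ moves is $\Theta_{K,N}(\sqrt T+T/M)$.

## 6 Discussion and Conclusions

For long horizons, a team with a single observer has optimal regret $\Theta(\min\{K,N-K\}\sqrt{NT})$. Neither free communication nor freely moving followers improves this by more than a constant factor. The $T^{2/3}$ rate of C&P can therefore be removed by changing only the coordinator and the block size.

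Blindness does affect the dependence on $K$. For $N\ge2K$, a central learner who sees all $K$ losses has regret $O(\sqrt{KNT})$ (Audibert et al., 2014), which is smaller by a factor of $\sqrt K$.

We have not determined the optimal regret for short horizons, where the additive terms in Theorem 4.1 dominate. It would also be interesting to know the rate when some, but not all, of the followers observe their losses.

## A Appendix

### A.1 Derivation of Inequality (4) (Mirror Descent)

The optimality condition for (3) gives
$$\eta\langle x-u,Z\rangle\le B(u,x)-B(u,x^+)+\big[\eta\langle x-x^+,Z\rangle-B(x^+,x)\big].$$
Let $\psi(p)=-4\sqrt{p(1-p)}$, let $\psi^*$ be its convex conjugate, and put $g_i=\psi'(x_i)$. Maximizing the bracket over $x^+\in(0,1)^N$ bounds it by
$$\sum_i\big[\psi^*(g_i-\eta Z_i)-\psi^*(g_i)+\eta Z_i(\psi^*)'(g_i)\big].$$

Direct computation gives $\psi''(p)=(p(1-p))^{-3/2}$. For $g=\psi'(p)$ it also gives $(p(1-p))^{-1/2}=\phi(g)$, where $\phi(g)=\frac12\sqrt{g^2+16}$. Hence $(\psi^*)''=\phi^{-3}$.

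The function $\phi$ is $\frac12$-Lipschitz, and $\eta|Z_i|\le\frac25\phi(g_i)$ by assumption. Between $g_i$ and $g_i-\eta Z_i$ we therefore have $\phi\ge\frac45\phi(g_i)$, and so $(\psi^*)''\le2v_i^{3/2}$. By Taylor's theorem, the $i$-th term of the sum is at most $\eta^2v_i^{3/2}Z_i^2$. ∎

### A.2 Construction for Lemma 3.1 (Plans)

We mix three types of plan. The first watches arms that a sample with marginals $x$ leaves empty. The second vacates and watches an arm that is almost always occupied. The third corrects the marginals.

**Budgets.** Call arm $i$ *saturated* if $1-x_i<1/N$. Define
$$\beta_i=\max\Big\{1-x_i,\frac1N\Big\},\qquad\kappa_i=\frac1m+\frac1{N\beta_i}\in\Big[\frac1m,2\Big],\qquad s_i=\frac{v_i\kappa_i}{12\beta_i}.$$
Then $s_i\le x_i\kappa_i/12\le x_i/6$, and also $s_i\le Nv_i/6$.

Let $V=\sum_iv_i$. For a set $S$ of $K$ arms, put
$$D(S)=\sum_{i\notin S}x_i=\sum_{i\in S}(1-x_i)=\tfrac12\|\mathbf 1_S-x\|_1.$$
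The $i$-th coordinate of $\mathbf 1_S-x$ has absolute value at least $v_i$. Together with (1), this gives $V/2\le D(S)\le m$.

**The reference arm.** Draw $S$ and $S'$ independently by systematic sampling from $x$, and note that $\mathbb E[D(S)]=V$. Choose $r\notin S'$ with probability $x_r/D(S')$. Then $r$ is independent of $S$, and its law $\nu$ satisfies
$$\nu_j\le1-x_j,\qquad\nu_jV\le2v_j,\qquad\Pr[r\in S]=\sum_j\nu_jx_j\le V.\tag{5}$$

**Type 1.** Let $W$ consist of the unsaturated arms outside $S\cup\{r\}$. If $r\in S$, let $h=r$. Otherwise choose $h\in S$ with probability $(1-x_h)/D(S)$. Put $F=S\setminus\{h\}$.

In the order used for sampling, the numbers $1/(N\beta_i)$ are nonincreasing and at most $1$. So (2) gives $\sum_{i\notin S}1/(N\beta_i)\le2$. Hence
$$\sigma\le\frac1{12}\sum_{i\notin S}x_i\kappa_i\le\min\Big\{\frac{D(S)/m+2}{12},\frac{D(S)}6\Big\}\le\min\Big\{\frac14,\frac{D(S)}6\Big\},$$
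and the plan is valid.

Its default vector is $y=\mathbf 1_S+\sum_{i\in W}s_i(e_i+e_r-2e_h)$. Denote the mean of this vector by $y^{(1)}$. Using (5) and $\Pr[h=j\mid S]\le\nu_j+(1-x_j)/D(S)$, we get
$$y_j^{(1)}\le x_j+s_j+\frac{\nu_jV}6\le\frac32x_j,$$
$$1-y_j^{(1)}\le(1-x_j)+\frac{\nu_jV}3+\frac{1-x_j}3\le2(1-x_j).$$

**Type 2.** Draw $i$ uniformly from $[N]$, independently of $S$ and $r$. Unless $i$ is saturated and lies in $S\setminus\{r\}$, let $W=\emptyset$ and split $S$ arbitrarily into $F$ and $h$.

In the remaining case let $W=\{i\}$ and $h=i$, and define a set $S^+$ as follows.

- If $r\notin S$, let $S^+=S$.
- If $r\in S$, replace $r$ by an arm $k\notin S$ chosen with probability $x_k/D(S)$, and call the result $S^+$.

Put $F=S^+\setminus\{i\}$. Then $r\notin F$ and $\sigma=s_i\le1/6$, so the plan is valid. Its default vector is $y=\mathbf 1_{S^+}+s_i(e_r-e_i)$.

Denote the mean of $y$ under Type 2 by $y^{(2)}$. Using $s_i/N\le v_i/6$ and (5), we get
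$$y_j^{(2)}\le x_j+\Pr[r\in S]\frac{2x_j}V+\frac{\nu_jV}6\le\frac{10}3x_j,$$
$$1-y_j^{(2)}\le(1-x_j)+\nu_j+\frac{v_j}6\le\frac{13}6(1-x_j).$$

**Type 3.** Let $y^{(3)}=(5x-y^{(1)}-y^{(2)})/3$. Its coordinates sum to $K$. They lie in $[0,1]$ because $\frac32+\frac{10}3<5$ and $2+\frac{13}6<5$. Draw a set by systematic sampling from $y^{(3)}$, split it arbitrarily into $F$ and $h$, and let $W=\emptyset$.

**The mixture.** Use the three types with probabilities $\frac15,\frac15,\frac35$. This gives (a).

Unsaturated arms are watched only under Type 1, and saturated arms only under Type 2. Since $r$ is independent of $S$, property (b) holds with
$$\rho_i=\frac{1-x_i}5\ \text{ for unsaturated }i,\qquad\rho_i=\frac{x_i}{5N}\ \text{ for saturated }i.$$

In both cases $\beta_i/10\le\rho_i\le\beta_i/5$. Thus $v_i\kappa_i/120\le\rho_is_i\le v_i\kappa_i/60$, which gives the first part of (c). Finally, since $\beta_i\ge v_i$,
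$$\rho_i^2s_i\ge\frac{v_i}{1200}\Big(\frac{\beta_i}m+\frac1N\Big)\ge\frac{v_i}{600}\sqrt{\frac{\beta_i}{mN}}\ge\frac{v_i^{3/2}}{600\sqrt{mN}}.\qquad∎$$

### A.3 Regret Analysis for Lemma 3.2 (Idealized Setting)

Fix $u\in\mathcal X$ and a block of length $n\le\tau$. Condition on the earlier blocks, so that $x$ is fixed. Since $x\in\mathcal X$, we have $v_i\ge\delta$ for all $i$.

Let $\mathbb E_t$ also condition on the plan and on the rounds before $t$. Write $Z^t$ for the running sum before round $t$, and $Z$ for its final value. By construction,
$$\mathbb E_t[z_i^t]=\mathbb I\{i\in W\text{ is active}\}\,\frac{l_i^t-l_r^t}{\rho_i}.\tag{6}$$
Because $|\theta_i|\le1/2$, every $i\in W$ also satisfies
$$|z_i^t|\le\frac2{\rho_is_i},\qquad\mathbb E_t|z_i^t|\le\frac2{\rho_i},\qquad\mathbb E_t[(z_i^t)^2]\le\frac4{\rho_i^2s_i}.\tag{7}$$

**Step 1: Watched arms rarely become inactive.** Fix the plan and an arm $i\in W$. Let $\Delta_t$ be the absolute change of $\omega_i$ in round $t$. By (7), Lemma 3.1(c) and the choice of parameters,
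$$\Delta_t\le\frac{4\eta v_i^{3/2}}{(\rho_is_i)^2}\le\frac{4\cdot120^2\,\eta m^2}{\sqrt\delta}\le a:=\frac1{4\log T},$$
$$\mathbb E_t[\Delta_t]\le\frac{4\eta v_i^{3/2}}{\rho_i^2s_i}\le2400\,\eta\sqrt{mN}\le\frac1{8\tau}.$$
Since $e^w\le1+2w$ on $[0,1]$, iterated conditioning gives $\mathbb E[\exp(\sum_t\Delta_t/a)\mid\text{plan}]\le e^{1/(4a)}$. Arm $i$ becomes inactive only if $\sum_t\Delta_t>1/2$. By Markov's inequality,
$$\Pr[i\text{ becomes inactive}\mid\text{plan}]\le e^{-1/(4a)}=1/T.\tag{8}$$

An inactive coordinate never changes again, so $|\omega_i|\le\frac12+a\le1$ at all times. Therefore
$$\eta|Z_i|\sqrt{v_i}=|\omega_i|\,\frac{\rho_is_i}{2v_i}\le\frac1{60}.$$
For $i\notin W$ we have $Z_i=0$. So (4) applies on every outcome.

**Step 2: The estimates are nearly unbiased.** Let $d=x-u$, so that $\sum_id_i=0$. By Lemma 3.1(b),
$$\mathbb E\sum_{i\in W}d_i\frac{l_i^t-l_r^t}{\rho_i}=\sum_{i,j}d_i\nu_j(l_i^t-l_j^t)=\langle d,l^t\rangle.$$
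By (6), $\mathbb E\langle d,z^t\rangle$ differs from this quantity only through inactive arms. By (8) and (1), the difference is at most
$$\sum_i|d_i|\frac{\Pr[i\in W]}{\rho_iT}\le\frac{2m}T.$$
Summing over the block and applying (4),
$$\sum_t\langle x-u,l^t\rangle\le\frac{B(u,x)-\mathbb E B(u,x^+)}\eta+\eta\,\mathbb E\sum_iv_i^{3/2}Z_i^2+\frac{2mn}T.\tag{9}$$

**Step 3: The bets cancel the block term.** Let $c_t$ be the team's loss in round $t$. There are no collisions, so (6) and the definition of $\theta_i$ give
$$\mathbb E_t[c_t]=\langle y,l^t\rangle-\sum_{i\in W}s_i\theta_i(l_i^t-l_r^t)=\langle y,l^t\rangle-2\eta\sum_iv_i^{3/2}Z_i^t\,\mathbb E_t[z_i^t].$$
Now sum over $t$ and take expectations. Use $\mathbb E[y]=x$, the identity $2\sum_tZ_i^tz_i^t=Z_i^2-\sum_t(z_i^t)^2$, and (9). This yields
$$\mathbb E\sum_t\big(c_t-\langle u,l^t\rangle\big)\le\frac{B(u,x)-\mathbb EB(u,x^+)}\eta+\eta\sum_{t,i}v_i^{3/2}\,\mathbb E[(z_i^t)^2]+\frac{2mn}T.\tag{10}$$

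By (7) and Lemma 3.1(b,c), we have $\mathbb E[(z_i^t)^2]\le4/(\rho_is_i)\le480m/v_i$. By Cauchy–Schwarz, $\sum_i\sqrt{v_i}\le\sqrt{K(N-K)}\le\sqrt{mN}$. The middle term of (10) is thus at most $480\,\eta nm\sqrt{mN}$.

**Step 4: Summing over blocks.** Let $S^*$ be the comparator set and $x^1$ the starting point. Put $\gamma=2\delta N/m\le1$ and $u=(1-\gamma)\mathbf 1_{S^*}+\gamma x^1$. Then $u\in\mathcal X$. By (1), $\langle u-\mathbf 1_{S^*},l^t\rangle\le\gamma m=2\delta N$ in every round.

The gradient of $\Psi$ at $x^1$ has equal coordinates, so $B(u,x^1)=\Psi(u)-\Psi(x^1)\le4\sqrt{mN}$. Summing (10) over the blocks bounds the expected regret by
$$\frac{4\sqrt{mN}}\eta+480\,\eta Tm\sqrt{mN}+2m+2\delta NT\ \le\ 484\,m\sqrt{NT}+76800\,mN\tau+2m+2\delta NT.$$
Since $\delta NT=O(m^3N\log^2T)$, the lemma follows. ∎

### A.4 Proof of Theorem 5.1 (Lower Bound)

Take disjoint groups $G_1,\dots,G_m$ of $n=\lfloor N/m\rfloor\ge2$ arms each. In each group $g$, choose a *special* arm $j_g$ independently and uniformly. Let $\varepsilon=\frac1{64}\sqrt{mn/T}\le\frac1{64}$.

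Given the special arms, all losses are independent Bernoulli variables. Ordinary arms have mean $\frac12$. Special arms have mean $\frac12-\varepsilon$ if $K\le N/2$, and mean $\frac12+\varepsilon$ otherwise.

In round $t$, extend the set of arms played by exactly one player to a set $S_t$ of size $K$, by a fixed rule. The team loses at least $\langle\mathbf 1_{S_t},l^t\rangle$. Let $A_t=S_t$ if $K\le N/2$, and $A_t=[N]\setminus S_t$ otherwise, so that $|A_t|=m$. Let $H_t$ be the number of special arms in $A_t$. Comparing with the set of smallest mean loss gives
$$\mathbb E[R_T]\ge\varepsilon\sum_t\big(m-\mathbb E[H_t]\big).\tag{11}$$

Fix $t$. For $j\in G_g$, define
$$f_{g,j}=\mathbb I\{j\in A_t\}-\frac{|A_t\cap G_g|}n\in[-1,1].$$
Then $\sum_{j\in G_g}f_{g,j}=0$ and $H_t\le m/2+\sum_gf_{g,j_g}$.

Let $E_g$ be the event that the coordinator observes at most $8T/m$ losses in $G_g$ during the game. She makes at most $T$ observations, so $E_g$ fails for at most $m/8$ groups. With $\bar f_{g,j}=f_{g,j}\,\mathbb I\{E_g\}$, we obtain
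$$H_t\le\frac{5m}8+\sum_g\bar f_{g,j_g}.\tag{12}$$

Now fix $g$. Consider the transcript formed by the players' randomness, the special arms of the other groups, and the observations. Stop it just before an observation that would violate $E_g$. Each $\bar f_{g,j}$ is a function of this stopped transcript.

Let $P_j$ be the law of the stopped transcript given $j_g=j$. Let $P_0$ be its law when $G_g$ has no special arm. Let $T_j$ count its observations of arm $j$, so that $\sum_{j\in G_g}T_j\le8T/m$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_j)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0[T_j]\le4\varepsilon^2\,\mathbb E_0[T_j].$$

Since $\sum_j\mathbb E_0[\bar f_{g,j}]=0$, Pinsker's and Jensen's inequalities give
$$\mathbb E[\bar f_{g,j_g}]=\frac1n\sum_{j\in G_g}\mathbb E_j[\bar f_{g,j}]\le\frac1n\sum_{j\in G_g}\sqrt{2\,\mathrm{KL}(P_0\|P_j)}\le8\varepsilon\sqrt{\frac T{mn}}=\frac18.$$

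By (12), $\mathbb E[H_t]\le3m/4$. Since $mn\ge N/2$, inequality (11) yields
$$\mathbb E[R_T]\ge\frac{\varepsilon mT}4=\frac{m\sqrt{mnT}}{256}\ge\frac{m\sqrt{NT}}{400}.$$
This is an average over loss sequences, so some fixed sequence attains the bound. ∎
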